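# COUNTING THE MULTIPLIERS IN SECOND-ORDER CONDITIONS: THE UPPER BOUND THEOREM IS SHARP IN ODD DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Mangasarian–Fromovitz constraint qualification, the second-order conditions that Burke [*SIAM J. Control Optim.*, 29 (1991), pp. 968–998] derives by exact penalization maximize the Hessian of the Lagrangian over the entire polytope of multipliers. We ask how many multipliers are really needed when there are $m$ inequality constraints, the polytope has dimension $k$, and the number of variables is unrestricted. For $k=2$ and for every odd $k\ge 3$, the worst-case number is exactly the largest number of vertices of a $k$-polytope with $m$ facets. Over all $k$ it has order $\varphi^m/\sqrt m$, where $\varphi$ is the golden ratio, and our two bounds differ asymptotically by a factor of $\sqrt5/2$. The examples have quadratic data and a linear space of critical directions. They also show that Burke's threshold for the penalty parameter can be nearly attained for all norms at once. The main tool is a completion theorem for affine families of quadratic forms with a prescribed diagonal.

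**Key words.** second-order optimality conditions, Lagrange multipliers, exact penalty functions, upper bound theorem, cyclic polytopes

**AMS(MOS) subject classifications.** 90C30, 90C46, 52B05, 15A63

## 1. Introduction

The classical second-order conditions of nonlinear programming test every critical direction against one Lagrange multiplier. Levitin, Miljutin, and Osmolovskii [12], Ioffe [11], and Ben-Tal [7] allowed the multiplier to depend on the direction. This gives necessary and sufficient conditions that differ only in the strictness of an inequality. Burke [8] obtained both kinds of condition from the Eremin–Zangwill exact penalty function. His Theorem 4.6 uses the whole multiplier set and requires the penalty parameter to exceed the largest norm of a multiplier. His Theorem 4.7 uses one multiplier and requires only that the parameter exceed its norm, but it has a stronger hypothesis.

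How far can the first of these theorems be moved toward the second? It is known that one multiplier does not always suffice [3], [4]. In the other direction, the multiplier set is a polytope under the Mangasarian–Fromovitz constraint qualification, and its vertices always suffice. McMullen's upper bound theorem [13] therefore limits the number of multipliers needed. One might expect this limit to be far too large, since a multiplier works on a whole cone of directions and need not be a vertex.

We show that the limit is attained. If there are $m$ inequality constraints and the multiplier set has dimension $k=2j+1\ge3$, then the number of multipliers needed in the worst case is exactly

$$2\binom{m-j-1}{j}.$$

This holds for the sufficient condition and for the necessary one, with no restriction on the number of variables. For $k=2$ the answer is $m$. For even $k\ge4$ we prove a lower bound but do not determine the exact value in general. Over all $k$, the worst case has order $\varphi^m/\sqrt m$ with $\varphi=(1+\sqrt5)/2$. With twenty constraints, for instance, it lies between 4004 and 4290. The extremal programs have many variables, but every exponential rate below $\varphi$ is already attained with $O(m)$ variables.

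Section 2 defines the quantity to be computed and records the upper bound. In §3 we prove the completion theorem, and in §4 we use it to construct the programs and count their multipliers. The consequences for the penalty parameter are drawn in §5. Earlier work is reviewed in §6, and one lemma is proved in Appendix A.

The notation mostly follows [8]. The interior, relative interior, and boundary of a set are denoted by int, ri, and bdry. For a convex set $C$, the tangent and normal cones at $u\in C$ are $T(u|C)$ and $N(u|C)$. The Euclidean norm is $|\cdot|$, and $e_l$ is the $l$th coordinate vector. The constraint space carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_0$ and distance function $\operatorname{dist}(\cdot|C)$. For $u,w\in\mathbb R^2$, $\det(u,w)$ is the determinant with columns $u$ and $w$.

## 2. Multiplier sets, certificates, and the upper bound

Consider the problem

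$$(\mathcal P)\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\in C:=\mathbb R^m_-\times\{0\}_{\mathbb R^q},$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^{m+q}$ are twice continuously differentiable. Put

$$L(x,y):=f(x)+\langle y,g(x)\rangle,\qquad P_\alpha(x):=f(x)+\alpha\operatorname{dist}(g(x)|C).$$

At a feasible point $\bar x$, the Kuhn–Tucker multipliers and the critical directions form the sets

$$\begin{aligned}\text{K-T}(\bar x)&:=\{y\in N(g(\bar x)|C):\nabla_xL(\bar x,y)=0\},\\ D(\bar x)&:=\{d:\nabla f(\bar x)^Td\le0,\ g'(\bar x)d\in T(g(\bar x)|C)\}.\end{aligned}$$

The *basic constraint qualification* holds at $\bar x$ if $y=0$ is the only element of $N(g(\bar x)|C)$ with $g'(\bar x)^Ty=0$. For this $C$ it is the Mangasarian–Fromovitz condition. We abbreviate

$$Q(y,d):=d^T\nabla^2_{xx}L(\bar x,y)\,d .$$

**DEFINITION 2.1.** A nonempty set $M\subset\text{K-T}(\bar x)$ is a *weak certificate* if for each $d\in D(\bar x)$ there is a $y\in M$ with $Q(y,d)\ge0$. It is a *strict certificate* if for each nonzero $d\in D(\bar x)$ there is a $y\in M$ with $Q(y,d)>0$.

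Every strict certificate is a weak one. For the problem $\mathcal P$, Burke's theorem reads as follows.

**THEOREM 2.1** (Burke [8, Thm. 4.6]). *Let the basic constraint qualification hold at $\bar x$.*

(1) *If $\bar x$ is a local solution to $\mathcal P$, then* $\text{K-T}(\bar x)$ *is a weak certificate.*

(2) *If* $\text{K-T}(\bar x)$ *is a strict certificate and*

$$\alpha>\bar\alpha:=\max\{\|y\|_0:y\in\text{K-T}(\bar x)\},\tag{2.1}$$

*then there is a $\gamma>0$ with $P_\alpha(x)\ge P_\alpha(\bar x)+\gamma|x-\bar x|^2$ for all $x$ near $\bar x$.*

**DEFINITION 2.2.** Consider all problems $\mathcal P$ with $m$ inequality constraints, and with $n$ and $q$ arbitrary. Consider all feasible points at which the basic constraint qualification holds and $\text{K-T}(\bar x)$ is a strict certificate of dimension $k$. Let $\nu(m,k)$ be the least integer such that each of these points has a strict certificate with at most $\nu(m,k)$ elements. Put $\nu(m):=\max_k\nu(m,k)$.

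*Remark.* Replacing "strict" by "weak" throughout Definition 2.2 gives the corresponding number for the necessary condition. All of our bounds hold for that number too. The upper bound has the same proof, and our examples satisfy the sufficient condition while admitting no small weak certificate.

For $m>k\ge1$ define

$$\mu(m,k):=\begin{cases}\dfrac{m}{m-j}\dbinom{m-j}{j},& k=2j,\\[2ex] 2\dbinom{m-j-1}{j},& k=2j+1.\end{cases}\tag{2.2}$$

We use the following facts about polytopes, stated in polar form; see [17, Thms. 0.7 and 8.23].

**THEOREM 2.2** (McMullen [13]; Gale's evenness condition). *Let $m>k\ge2$.*

(1) *A $k$-dimensional polytope with at most $m$ facets has at most $\mu(m,k)$ vertices.*

(2) *The polar of the cyclic $k$-polytope with $m$ vertices has $m$ facets $F_1,\dots,F_m$ and $\mu(m,k)$ vertices. Each vertex $v$ lies on exactly $k$ facets. If $i<i'$ and $v\notin F_i\cup F_{i'}$, then $v$ lies on an even number of the facets $F_h$ with $i<h<i'$.*

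**PROPOSITION 2.3.** *For $m>k\ge2$ we have $\nu(m,k)\le\mu(m,k)$.*

*Proof.* The set $\text{K-T}(\bar x)$ is defined by linear equations and at most $m$ linear inequalities. It is bounded by the basic constraint qualification. Hence it is a polytope with at most $m$ facets. Since $Q(\cdot,d)$ is affine, the vertices form a certificate whenever the whole polytope does. Now apply Theorem 2.2(1). □

## 3. A completion theorem for quadratic forms

To force the use of $N$ multipliers, we want $N$ critical directions whose functions $Q(\cdot,d)$ are nonnegative on pairwise disjoint parts of the multiplier set. This amounts to prescribing the diagonal of the Hessian of the Lagrangian. The difficulty is to choose the remaining entries so that the sufficient condition holds on every linear combination of these directions.

The off-diagonal entries will come from a polygon. Let $u_1,\dots,u_N$, with $N\ge3$, be the vertices of a convex polygon in $\mathbb R^2$, in counterclockwise order. For $u\in\mathbb R^2$ and $z\in\mathbb R^N$ define

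$$G(u,z):=-\sum_{1\le i<j\le N}z_iz_j\det(u_i-u,\,u_j-u).\tag{3.1}$$

This function is affine in $u$, because $\det(u,u)=0$. It is a quadratic form in $z$ with zero diagonal.

**LEMMA 3.1.** (1) *Let $U\subset\mathbb R^2$ be an open set containing $u_1,\dots,u_N$. If $G(u,z)\le0$ for all $u\in U$, then $z$ has at most one nonzero component.*

(2) *For each $l\in\{1,\dots,N\}$ and each $\rho>0$, all $z$ sufficiently near $e_l$ satisfy*

$$\max\{G(u_l+\xi,z):|\xi|\le\rho\}\ge0 .$$

The proof is given in Appendix A. By (1), a large multiple of $G$ takes care of all directions away from the coordinate axes. By (2), it does no harm near the $l$th axis, provided that $u$ is suitably chosen near $u_l$.

**DEFINITION 3.1.** Let $\Lambda\subset\mathbb R^m$ be compact and convex. A *shadow map* for $\Lambda$ is an affine map $\pi:\mathbb R^m\to\mathbb R^2$ such that $\pi(\Lambda)$ has nonempty interior. A point $v\in\Lambda$ is *peripheral* for $\pi$ if $\pi(v)\in\operatorname{bdry}\pi(\Lambda)$.

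**THEOREM 3.2.** *Let $\Lambda\subset\mathbb R^m$ be compact and convex, with shadow map $\pi$. Let $p_1,\dots,p_N$, with $N\ge3$, be affine functions on $\mathbb R^m$, each of which is positive at some peripheral point of $\Lambda$. Then there is an affine map $H$ from $\mathbb R^m$ into the symmetric $N\times N$ matrices such that*

$$H_{ii}(y)=p_i(y)\quad\text{for all } i \text{ and } y,\qquad\quad \max_{y\in\Lambda}z^TH(y)z>0\quad\text{for all }z\ne0.\tag{3.2}$$

*Proof.* We first find points $y_i\in\operatorname{ri}\Lambda$ with $p_i(y_i)>0$ whose images are the vertices of a convex $N$-gon.

The map $\pi$ sends the affine hull of $\Lambda$ onto $\mathbb R^2$. Hence there is a linear map $R$, with values in the subspace parallel to that hull, such that $\pi(y+R\xi)=\pi(y)+\xi$. In particular $\pi(\operatorname{ri}\Lambda)\subset\operatorname{int}\pi(\Lambda)$. Fix $y^0\in\operatorname{ri}\Lambda$, put $u^0:=\pi(y^0)$, and let $v_i$ be a peripheral point with $p_i(v_i)>0$. For small $t>0$ the points

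$$\tilde y_i:=(1-t)v_i+ty^0$$

lie in $\operatorname{ri}\Lambda$ and satisfy $p_i(\tilde y_i)>0$. Their images lie on the boundary of the convex body $Z:=(1-t)\pi(\Lambda)+tu^0$.

Let $\chi$ be the gauge of $Z-u^0$. For $\eta>0$ the body

$$Z_\eta:=\{u:\chi(u-u^0)+\eta|u-u^0|^2\le1\}$$

is strictly convex. Along each ray from $u^0$, its boundary tends to that of $Z$ as $\eta\downarrow0$. For small $\eta$ we can therefore choose distinct points $u_i\in\operatorname{bdry}Z_\eta$ so close to $\pi(\tilde y_i)$ that

$$y_i:=\tilde y_i+R(u_i-\pi(\tilde y_i))$$

lies in $\operatorname{ri}\Lambda$ and satisfies $p_i(y_i)>0$. Then $\pi(y_i)=u_i\in\operatorname{int}\pi(\Lambda)$. By strict convexity, the $u_i$ are the vertices of a convex $N$-gon. Renumber them, together with the $p_i$ and $y_i$, in counterclockwise order.

For $\beta>0$ define $H_\beta$ by

$$z^TH_\beta(y)z:=\beta\,G(\pi(y),z)+\sum_{i=1}^Np_i(y)z_i^2 .\tag{3.3}$$

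This map is affine in $y$ and has the required diagonal. We claim that it satisfies the inequality in (3.2) for large $\beta$. If not, there are $\beta_h\to\infty$ and unit vectors $z^h\to z$ with

$$(z^h)^TH_{\beta_h}(y)z^h\le0\quad\text{for all }y\in\Lambda.\tag{3.4}$$

Dividing by $\beta_h$ and passing to the limit gives $G(u,z)\le0$ for all $u\in\pi(\Lambda)$. By Lemma 3.1(1), $z=\pm e_l$ for some $l$. After changing the signs of the $z^h$ if necessary, we have $z=e_l$.

Choose $\rho>0$ so that $y_l+R\xi\in\Lambda$ and $p_l(y_l+R\xi)\ge p_l(y_l)/2$ whenever $|\xi|\le\rho$. By Lemma 3.1(2), for large $h$ there is a $\xi^h$ with $|\xi^h|\le\rho$ and $G(u_l+\xi^h,z^h)\ge0$. At $y=y_l+R\xi^h$ the first term of (3.3) is then nonnegative, and the second is at least $p_l(y_l)/2-o(1)$. This contradicts (3.4). □

*Remark.* The peripheral points need not have distinct images, and their images need not be extreme points of $\pi(\Lambda)$. An entire facet of $\Lambda$ may collapse onto one edge of the shadow. This freedom is what allows us to reach the bound (2.2).

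## 4. Programs that need every vertex

Call $\Lambda$ a *standard polytope* if

$$\Lambda=\{y\in\mathbb R^m_+:Ay=b\}$$

is bounded and contains a strictly positive vector, where $A\in\mathbb R^{r\times m}$ has rank $r$. Its dimension is $k=m-r$. Every $k$-polytope with $m$ facets is affinely isomorphic to a standard polytope in $\mathbb R^m$: send each point to the vector of its slacks in the facet inequalities. For a vertex $v$ and $\varepsilon\in(0,1)$ put

$$\Lambda_v:=(1-\varepsilon)v+\varepsilon\Lambda .$$

These sets are pairwise disjoint when $\varepsilon$ is small.

**THEOREM 4.1.** *Let $\Lambda\subset\mathbb R^m$ be a standard polytope of dimension at least two. Let $V$ be the set of its vertices that are peripheral for a given shadow map, and put $N:=|V|$. Let $\varepsilon\in(0,1)$ and $\tau>0$. Then there is a problem $\mathcal P$ with $r+N$ variables, $m$ inequality constraints, no equality constraints, and quadratic data, for which the following hold at $\bar x=0$.*

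(1) *The basic constraint qualification holds, and* $\text{K-T}(0)=\Lambda$.

(2) *$D(0)$ is a linear subspace.*

(3) *$\Lambda$ is a strict certificate.*

(4) *For each $v\in V$ there is a $d_v\in D(0)$ such that*

$$Q(y,d_v)\le1\ \text{ for all } y\in\Lambda,\qquad Q(y,d_v)\le-\tau\ \text{ for all } y\in\Lambda\setminus\Lambda_v .$$

*In particular, every weak certificate meets $\Lambda_v$ for every $v\in V$. If $\varepsilon$ is small, it therefore has at least $N$ elements.*

*Proof.* Each vertex of the shadow is the image of a vertex of $\Lambda$, so $N\ge3$. For $v\in V$ choose an affine function $\lambda_v$ that vanishes at $v$ and is at least $1$ at every other vertex of $\Lambda$. Write a point $y\in\Lambda$ as a convex combination of vertices, and let $\theta$ be the weight of $v$. Then $\lambda_v(y)\ge1-\theta$. Moreover, $y\in\Lambda_v$ if $\theta\ge1-\varepsilon$. Thus $\lambda_v\ge0$ on $\Lambda$, and $\lambda_v>\varepsilon$ on $\Lambda\setminus\Lambda_v$. It follows that

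$$p_v:=1-(\tau+1)\lambda_v/\varepsilon$$

equals $1$ at $v$, is at most $1$ on $\Lambda$, and is at most $-\tau$ on $\Lambda\setminus\Lambda_v$.

Apply Theorem 3.2 to these functions, and write $H(y)=H_0+\sum_{i=1}^my_iH_i$. Let $a_i$ be the $i$th column of $A$. For $x=(w,z)\in\mathbb R^r\times\mathbb R^N$ define

$$f(x):=-b^Tw+\tfrac12z^TH_0z,\qquad g_i(x):=a_i^Tw+\tfrac12z^TH_iz\quad(i=1,\dots,m).\tag{4.1}$$

All constraints are active at $0$, and

$$L(x,y)=w^T(Ay-b)+\tfrac12z^TH(y)z .\tag{4.2}$$

Hence $\text{K-T}(0)=\Lambda$. A nonzero $y\ge0$ with $Ay=0$ would be a recession direction of the bounded set $\Lambda$. So the basic constraint qualification holds, which proves (1).

A direction $(w,z)$ is critical if and only if $A^Tw\le0$ and $b^Tw\ge0$. For a strictly positive $y\in\Lambda$, these inequalities give

$$0\le b^Tw=y^TA^Tw\le0 .$$

Thus $A^Tw=0$, and so $w=0$. Therefore $D(0)=\{0\}\times\mathbb R^N$, which proves (2).

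On this subspace $Q(y,(0,z))=z^TH(y)z$, so (3) follows from (3.2). For (4), take $d_v:=(0,e_v)$, where the coordinates of $z$ are indexed by $V$. Then $Q(y,d_v)=p_v(y)$. □

**COROLLARY 4.1.1.** *Let $F$ and $F'$ be facets of a standard polytope $\Lambda$ of dimension at least two. The shadow map in Theorem 4.1 can be chosen so that $V$ contains all vertices of $F\cup F'$.*

*Proof.* Let $\ell$ and $\ell'$ be affine functions that are nonnegative on $\Lambda$ and whose zero sets in $\Lambda$ are $F$ and $F'$. Since $\dim\Lambda\ge2$, there is a shadow map $\pi$ such that, on $\Lambda$, both $\ell$ and $\ell'$ are affine functions of $\pi(y)$. These two functions on the plane are nonconstant and are nonnegative on $\pi(\Lambda)$. They can therefore vanish on $\pi(\Lambda)$ only at boundary points. □

*Remarks.* (1) All vertices of a pyramid lie on two facets, namely the base and any other facet. Thus, up to affine isomorphism, every polytope of positive dimension is a facet of a multiplier set for which as many multipliers are needed as it has vertices.

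(2) Small perturbations of the Hessians in (4.1) preserve (1)–(3). They also preserve the negativity of $Q(\cdot,d_v)$ on $\Lambda\setminus\Lambda_v$. The lower bound is therefore stable under such perturbations.

We can now count.

**THEOREM 4.2.** *Let $m>k\ge2$.*

(1) *If $k$ is odd or $k=2$, then $\nu(m,k)=\mu(m,k)$.*

(2) *If $k$ is even, then*

$$\left(1-\frac{(m-k)(m-k-1)}{m(m-1)}\right)\mu(m,k)\le\nu(m,k)\le\mu(m,k).$$

*In both cases the lower bound is attained by a program with quadratic data whose critical cone is a subspace, and it applies to weak certificates.*

*Proof.* The upper bounds are Proposition 2.3. For the lower bounds, let $\Lambda$ be the polytope of Theorem 2.2(2), in standard form. We apply Theorem 4.1 with small $\varepsilon$.

If $k=2$, then $\Lambda$ is an $m$-gon. All of its vertices are peripheral for any shadow map.

Let $k$ be odd. A vertex lying on neither $F_1$ nor $F_m$ would lie on exactly $k$ of the facets between them, contrary to the evenness condition. So every vertex lies in $F_1\cup F_m$. By Corollary 4.1.1 we may take $N=\mu(m,k)$.

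Let $k$ be even. Each vertex misses exactly $m-k$ facets, so it misses both members of exactly $\binom{m-k}{2}$ pairs of facets. By averaging, some pair is missed by at most the fraction $\binom{m-k}{2}/\binom m2$ of the vertices. Apply Corollary 4.1.1 to that pair. □

**COROLLARY 4.2.1.** *Put $\kappa_m:=5^{1/4}\varphi^m/\sqrt{2\pi m}$. As $m\to\infty$,*

$$(2-o(1))\,\kappa_m\le\nu(m)\le(\sqrt5+o(1))\,\kappa_m .$$

*Proof.* For $0\le t\le\frac12$ let

$$\psi(t):=(1-t)\log(1-t)-t\log t-(1-2t)\log(1-2t).$$

With $t=j/m$ we always have $\binom{m-j}{j}\le e^{m\psi(t)}$. Stirling's formula gives

$$\binom{m-j}{j}\sim\left(\frac{1-t}{2\pi m\,t(1-2t)}\right)^{1/2}e^{m\psi(t)},$$

uniformly for $t$ in compact subsets of $(0,\frac12)$.

The derivative $\psi'(t)=\log[(1-2t)^2/(t(1-t))]$ is decreasing and vanishes at $t_*=1/(\varphi\sqrt5)$. At that point

$$1-t_*=\varphi/\sqrt5,\qquad 1-2t_*=1/\sqrt5,\qquad \psi(t_*)=\log\varphi .$$

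Hence $\max_j\binom{m-j}{j}\sim\varphi\kappa_m$. Moreover, terms with $j/m$ bounded away from $t_*$ are exponentially smaller. By (2.2), the maximum of $\mu(m,k)$ over odd $k$ is asymptotic to $2\varphi\kappa_{m-1}\sim2\kappa_m$. The maximum over even $k$ is asymptotic to $\varphi\kappa_m/(1-t_*)=\sqrt5\,\kappa_m$. For $k\le1$, two multipliers suffice. Now apply Theorem 4.2. □

The programs just constructed have about as many variables as the multiplier set has vertices. The next result shows that exponential growth does not depend on this. The *$s$-fold sum* of a program with data $(f,g)$ is the problem of minimizing $\sum_{i=1}^sf(x^i)$ subject to $g(x^i)\le0$ for $i=1,\dots,s$.

**THEOREM 4.3.** *For every $\vartheta\in(1,\varphi)$ there is a program with quadratic data and $m_0$ inequality constraints that has the following property. For every $s\ge1$, its $s$-fold sum, which has $m=sm_0$ constraints, satisfies the basic constraint qualification and the hypothesis of Theorem 2.1(2) at $0$, and every weak certificate there has at least $\vartheta^m$ elements.*

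*Proof.* By the proof of Corollary 4.2.1, we can choose $m_0$ and an odd $k\ge3$ with

$$N:=\mu(m_0,k)\ge4\vartheta^{m_0}.$$

Take the program used in the proof of Theorem 4.2(1), with disjoint sets $\Lambda_v$ and with $\tau$ so large that $N^{1/(\tau+1)}\le2$. The $s$-fold sum has multiplier set $\Lambda^s$ and critical cone $D(0)^s$. The constraint qualification and the strict certificate property pass from the blocks to the sum.

Consider the $N^s$ critical directions $d=(d_{v_1},\dots,d_{v_s})$ with $v_i\in V$. Fix a multiplier $y=(y^1,\dots,y^s)$, and suppose that $Q(y,d)\ge0$. Let

$$J:=\{i:y^i\notin\Lambda_{v_i}\}.$$

By Theorem 4.1(4), $0\le s-|J|-\tau|J|$. Thus $|J|\le s/(\tau+1)$.

Since the $\Lambda_v$ are disjoint, $y$ determines $v_i$ for each $i\notin J$. There are at most $2^s$ choices of $J$. For each of them there are at most $N^{s/(\tau+1)}\le2^s$ choices of the remaining $v_i$. Hence $y$ serves at most $4^s$ of the directions, and a weak certificate has at least $(N/4)^s\ge\vartheta^m$ elements. □

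*Remarks.* (1) The number of variables in Theorem 4.3 is proportional to $m$, and the coefficients come from a fixed finite set. For the $\ell_1$ norm, $P_\alpha$ is the sum of the penalty functions of the blocks. So $\alpha$ and $\gamma$ in Theorem 2.1(2) can be chosen independently of $s$.

(2) If $\tau\ge s$, the same argument gives $J=\emptyset$, so each multiplier serves at most one of the directions. Taking polygons as blocks and adding inactive constraints, we obtain $\nu(m,2s)\ge\lfloor m/s\rfloor^s$ for $m\ge3s$. This improves Theorem 4.2(2) when $k$ is fixed and $m$ is large.

## 5. The penalty parameter

A certificate that avoids the multipliers of largest norm might be expected to yield a smaller threshold than (2.1). One might also try to lower the threshold by adapting the norm to the problem. For our programs neither approach gains anything substantial.

**THEOREM 5.1.** *Consider the program of Theorem 4.1, and suppose that $V$ contains every vertex of $\Lambda$, as it does in Theorem 4.2(1). For every norm on $\mathbb R^m$, if $0$ is a local minimum of $P_\alpha$ with $\alpha\ge0$, then*

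$$\alpha\ge(1-2\varepsilon)\,\bar\alpha ,$$

*where $\bar\alpha$ is given by (2.1).*

*Proof.* Put $Y_\alpha:=\{y\in\mathbb R^m_+:\|y\|_0\le\alpha\}$. The dual formula for the distance to a convex cone gives

$$P_\alpha(x)=\max\{L(x,y):y\in Y_\alpha\}.$$

Choose a vertex $v$ with $\|v\|_0=\bar\alpha$. By (4.2), for $w\in\mathbb R^r$ and $t\in\mathbb R$,

$$P_\alpha\big(\tfrac12t^2w,\;te_v\big)=\tfrac12t^2\max_{y\in Y_\alpha}\big[w^T(Ay-b)+p_v(y)\big].$$

If $0$ is a local minimum, the maximum on the right is nonnegative for every $w$. The set $Y_\alpha$ is compact and convex. By the minimax theorem [14, Cor. 37.3.2], there is a single $y\in Y_\alpha$ for which the bracket is nonnegative for all $w$.

This forces $Ay=b$ and $p_v(y)\ge0$. Hence $y\in\Lambda_v$, say $y=(1-\varepsilon)v+\varepsilon y'$ with $y'\in\Lambda$. Consequently

$$\alpha\ge\|y\|_0\ge(1-\varepsilon)\bar\alpha-\varepsilon\bar\alpha .\qquad\square$$

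## 6. Historical review

Second-order conditions with a direction-dependent multiplier go back to Levitin, Miljutin, and Osmolovskii [12], Ioffe [11], and Ben-Tal [7]. Burke [8, §4] derives them from the corresponding conditions for $P_\alpha$. The juxtaposition of his Theorems 4.6 and 4.7 suggested the question studied here. Burke states these theorems for general closed convex constraint sets. We have used only the polyhedral case, in which no curvature term arises.

The closest earlier results concern the distinction between one multiplier and more than one. Arutyunov [4] and Anitescu [3] give programs that satisfy the Mangasarian–Fromovitz condition and for which no single multiplier is a certificate. Wachsmuth [15, §5.1] gives an example of this kind in infinite dimensions.

On the positive side, Baccari and Trad [5] use Yuan's lemma [16] to show that one multiplier suffices in the necessary condition when the multiplier set is a line segment and a complementarity condition holds. Their theorem explains why dimension at least two is required in Theorem 4.1. Haeser [10] extends Yuan's lemma and applies it to the Hessians at the vertices of the multiplier polytope, under a rank assumption. Behling, Haeser, Ramos, and Viana [6] review these results and discuss the practical drawback of conditions that involve the whole multiplier set. We know of no published determination of the worst-case number of multipliers.

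Lemma 3.1 has several antecedents. The sign-change argument in its proof is an elementary instance of Agrachev's topological method for quadratic inequalities, which studies the index of a family of forms and the associated vector bundles; see Agrachev and Lerario [1]. Degtyarev, Itenberg, and Kharlamov [9] show that an intersection of three real quadrics can have many components. Lemma 3.1(1) gives an explicit system of three quadrics, the coefficients of $G(\cdot,z)$, whose real zeros are exactly the coordinate axes. Identity (A.2) below is the classical conditional negative definiteness of the kernel $|s-t|$.

Planar shadows with many vertices are studied by Amenta and Ziegler [2]. They count the vertices of the shadow itself. Theorem 3.2 counts all vertices lying over its boundary, which is a weaker requirement.

We leave open whether $\nu(m,k)=\mu(m,k)$ for every even $k\ge4$. This would follow if Theorem 3.2 remained true, for $\dim\Lambda\ge2$, with arbitrary points of $\Lambda$ in place of peripheral ones.

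## A. Appendix

We prove Lemma 3.1. Extend the indices to all integers by

$$u_{i+N}:=u_i,\qquad z_{i+N}:=-z_i .$$

Moving the first index in (3.1) to the last position changes the sign of its $z$-factor and reverses the order of the columns in each determinant that involves it. The two changes cancel. Hence, for every integer $l$,

$$G(u,z)=-\sum_{l\le i<j<l+N}z_iz_j\det(u_i-u,\,u_j-u).\tag{A.1}$$

Define

$$E_l(z):=\sum_{i=l+1}^{l+N-1}z_i(u_i-u_l)\in\mathbb R^2 .$$

**LEMMA A1.** *Let $\sigma$ be a linear functional on $\mathbb R^2$ such that $\sigma(u_{l+1}-u_l)\ge0$ and $\sigma(u_i-u_l)>0$ for $l+2\le i\le l+N-1$. If $\sigma(E_l(z))=0$, then $G(u_l,z)\ge0$. If equality holds, then $z_i=0$ for every $i$ with $\sigma(u_i-u_l)>0$.*

*Proof.* Put $w_i:=u_i-u_l$. By convexity and the choice of orientation, $\det(w_i,w_j)>0$ for $l<i<j<l+N$. Make a linear change of coordinates of determinant one after which $\sigma$ is the first coordinate.

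Let $I$ be the set of $i\in\{l+1,\dots,l+N-1\}$ with $\sigma(w_i)>0$. It is an interval of integers. For $i\in I$ write $w_i=r_i(1,\theta_i)$ with $r_i>0$. Then

$$\det(w_i,w_j)=r_ir_j(\theta_j-\theta_i),$$

so the $\theta_i$ are strictly increasing. Put $c_i:=r_iz_i$. The hypothesis says that $\sum_{i\in I}c_i=0$.

Take $u=u_l$ in (A.1). The terms with $i=l$ vanish. If $l+1\notin I$, then $w_{l+1}$ has first coordinate zero. In that case the terms with $i=l+1$ add up to a multiple of $\sum_{j\in I}c_j$, which is zero. Therefore

$$G(u_l,z)=-\sum_{\substack{i,j\in I\\ i<j}}c_ic_j(\theta_j-\theta_i)=\sum_{h,\,h+1\in I}(\theta_{h+1}-\theta_h)\Big(\sum_{i\in I,\ i\le h}c_i\Big)^2 .\tag{A.2}$$

For the second equality, write $\theta_j-\theta_i$ as a sum of consecutive differences and use $\sum_{j>h}c_j=-\sum_{i\le h}c_i$. The right side of (A.2) is nonnegative. If it vanishes, then all partial sums of the $c_i$ vanish, and hence so do all the $c_i$. □

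Let $\sigma_l$ be an inner normal functional of the edge $[u_l,u_{l+1}]$, chosen so that $\sigma_{l+N}=\sigma_l$. Thus $\sigma_l(u_i-u_l)$ is zero when $i\equiv l$ or $i\equiv l+1$ modulo $N$, and it is positive otherwise. Any combination of $\sigma_{l-1}$ and $\sigma_l$ with positive coefficients is positive at $u_i-u_l$ for all $i\not\equiv l$.

*Proof of Lemma 3.1(1).* Since $\sigma_l(u_{l+1}-u_l)=0$, we have

$$\sigma_l(E_l(z))=\sum_{i=l+2}^{l+N-1}z_i\,\sigma_l(u_i-u_l)=\sigma_l(E_{l+1}(z)).$$

Call this number $s_l$. Then $s_{l+N}=-s_l$. Consequently there is an $l$ for which either $s_l=0$ or $s_{l-1}s_l<0$.

In the first case, Lemma A1 applies with $\sigma=\sigma_l$. In the second case, $\sigma_{l-1}(E_l(z))$ and $\sigma_l(E_l(z))$ have opposite signs. Then Lemma A1 applies with a positive combination $\sigma$ of $\sigma_{l-1}$ and $\sigma_l$. In either case $G(u_l,z)\ge0$, and equality implies that $z_i=0$ for all $i\not\equiv l,l+1$.

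Now suppose that $G(\cdot,z)\le0$ on $U$. This affine function then has a local maximum, with value zero, at $u_l$. It therefore vanishes identically. By the equality case, (A.1) reduces to

$$0=G(u,z)=-z_lz_{l+1}\det(u_l-u,\,u_{l+1}-u)\quad\text{for all }u\in\mathbb R^2 .$$

Hence $z_lz_{l+1}=0$, and $z$ has at most one nonzero component. □

*Proof of Lemma 3.1(2).* By homogeneity we may assume that $z=e_l+\delta$, where $\delta_l=0$ and $\delta$ is small. Separating the terms with $i=l$ in (A.1) gives

$$G(u_l+\xi,z)=\det(\xi,E_l(\delta))+G(u_l+\xi,\delta).\tag{A.3}$$

Since $G$ is affine in its first argument, there is a $K_1>0$ with

$$G(u_l+\xi,\delta)\ge G(u_l,\delta)-K_1|\xi||\delta|^2 .$$

Apply Lemma A1 with $\sigma=\sigma_{l-1}+\sigma_l$. It shows that the form $G(u_l,\cdot)$ is positive definite on the subspace $\{\delta:\delta_l=0,\ E_l(\delta)=0\}$. By compactness of the unit sphere, there are constants $K_2,K_3>0$ such that

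$$G(u_l,\delta)\ge K_2|\delta|^2-K_3|E_l(\delta)|^2\quad\text{whenever }\delta_l=0 .$$

Let $\rho':=\min\{\rho,K_2/K_1\}$. Choose $\xi$ of length $\rho'$ with $\det(\xi,E_l(\delta))=\rho'|E_l(\delta)|$. Then (A.3) yields

$$G(u_l+\xi,z)\ge\rho'|E_l(\delta)|-K_3|E_l(\delta)|^2 .$$

The right side is nonnegative for all sufficiently small $\delta$. □

## REFERENCES

[1] A. AGRACHEV AND A. LERARIO, *Systems of quadratic inequalities*, Proc. London Math. Soc., 105 (2012), pp. 622–660.

[2] N. AMENTA AND G. M. ZIEGLER, *Deformed products and maximal shadows of polytopes*, in Advances in Discrete and Computational Geometry, Contemp. Math. 223, American Mathematical Society, Providence, RI, 1999, pp. 57–90.

[3] M. ANITESCU, *Degenerate nonlinear programming with a quadratic growth condition*, SIAM J. Optim., 10 (2000), pp. 1116–1135.

[4] A. V. ARUTYUNOV, *Perturbations of extremal problems with constraints and necessary optimality conditions*, J. Soviet Math., 54 (1991), pp. 1342–1400.

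[5] A. BACCARI AND A. TRAD, *On the classical necessary second-order optimality conditions in the presence of equality and inequality constraints*, SIAM J. Optim., 15 (2005), pp. 394–408.

[6] R. BEHLING, G. HAESER, A. RAMOS, AND D. S. VIANA, *On a conjecture in second-order optimality conditions*, J. Optim. Theory Appl., 176 (2018), pp. 625–633; arXiv:1706.07833.

[7] A. BEN-TAL, *Second-order and related extremality conditions in nonlinear programming*, J. Optim. Theory Appl., 31 (1980), pp. 143–165.

[8] J. V. BURKE, *An exact penalization viewpoint of constrained optimization*, SIAM J. Control Optim., 29 (1991), pp. 968–998.

[9] A. DEGTYAREV, I. ITENBERG, AND V. KHARLAMOV, *On the number of components of a complete intersection of real quadrics*, in Perspectives in Analysis, Geometry, and Topology, Progr. Math. 296, Birkhäuser, New York, 2012, pp. 81–107.

[10] G. HAESER, *An extension of Yuan's lemma and its applications in optimization*, J. Optim. Theory Appl., 174 (2017), pp. 641–649; arXiv:1704.01109.

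[11] A. D. IOFFE, *Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality*, SIAM J. Control Optim., 17 (1979), pp. 266–288.

[12] E. S. LEVITIN, A. A. MILJUTIN, AND N. P. OSMOLOVSKII, *On conditions for a local minimum in a problem with constraints*, in Mathematical Economics and Functional Analysis, B. S. Mitjagin, ed., Nauka, Moscow, 1974, pp. 139–202. (In Russian.)

[13] P. MCMULLEN, *The maximum numbers of faces of a convex polytope*, Mathematika, 17 (1970), pp. 179–184.

[14] R. T. ROCKAFELLAR, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[15] G. WACHSMUTH, *No-gap second-order conditions under $n$-polyhedric constraints and finitely many nonlinear constraints*, arXiv:1902.07750, 2019.

[16] Y. YUAN, *On a subproblem of trust region algorithms for constrained optimization*, Math. Programming, 47 (1990), pp. 53–63.

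[17] G. M. ZIEGLER, *Lectures on Polytopes*, Grad. Texts in Math. 152, Springer-Verlag, New York, 1995.
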